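\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wh}{\widehat}
\newcommand{\trans}{^{\rm T}}
\DeclareMathOperator{\Var}{Var}

\title{\bf Positive and Unlabeled Data with an Unknown Feature Map: A Sharp Identifiability Threshold for Bounded-plus-Gaussian Tilts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labeled positives are a biased sample of the positive class, the double exponential tilting model identifies the proportion of positives among the unlabeled data, provided that the feature map in the tilts is known. This paper treats a completely unknown feature map. We assume that, under the labeled distribution, the two log density ratios are distributed as a Gaussian vector with unknown covariance plus an independent bounded vector with an arbitrary unknown law, and that the positive class has the smaller Gaussian variance. We prove that the ROC curve between the two samples determines the covariance. If the model also requires the range of the bounded part of the target log odds to be smaller than the variance of its Gaussian part, this single curve determines the entire bivariate law of the bounded vector. The mixture proportion, the Bayes error, and the distribution of the selection bias are then identifiable. The threshold cannot be increased, and boundedness cannot be weakened to sub-Gaussian tails. We turn any consistent probabilistic classifier of the two samples into an estimator that is consistent on compact parameter sets. It is asymptotically normal in regular finite-dimensional submodels when the classifier is sufficiently accurate. For a nonsingular covariance, we also find the minimax classifier of the unlabeled data.
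\end{abstract}

\section{Introduction}

\subsection{Positive and Unlabeled Data with Selection Bias}

Positive and unlabeled (PU) data consist of a sample of confirmed positives and a second sample in which positives and negatives are mixed without labels. The confirmed positives are seldom representative.

\paragraph{Contaminated Case-Control Data} Diagnosed patients tend to have clearer symptoms than the undiagnosed patients hidden among the controls. An investigator wants to know how many are hidden, but rarely knows which functions of a medical record drive the diagnosis.

\paragraph{PU Data in Machine Learning} For images or text, both the class and the chance of being labeled depend on the raw features through a representation that is not given in advance.

\subsection{Notation and Motivations}

Let the features $X$ take values in an arbitrary measurable space. The labeled positives follow a source distribution $P_s$, and the unlabeled data follow a target distribution
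\[
P_t=\pi P_1+(1-\pi)P_2,\qquad 0<\pi<1 .
\]
Here $P_1$ and $P_2$ are the distributions of the unlabeled positives and negatives, each mutually absolutely continuous with $P_s$. We call $(\pi,P_1,P_2)$ a \emph{decomposition} and write $\Lambda_k=dP_k/dP_s$. The common distributions (CD) assumption is $P_1=P_s$, and we do not impose it.

The double exponential tilting model (DETM) of \citet{liu} is
\begin{equation}\label{eq:detm}
\log\Lambda_k(x)=\alpha_k+\beta_k\trans T(x),\qquad k=1,2,
\end{equation}
with a known feature map $T$ and an unrestricted $P_s$. They establish identifiability up to label switching and develop inference for $\pi$. For complex features, they suggest taking $T$ from a pre-trained network. The value obtained for $\pi$ then rests on that choice. We ask what can be identified when nothing is known about the form of $T$, and its distribution is not parametric either.

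\subsection{Related Work and Challenges}

Under the CD assumption, $\pi$ is identifiable without a model for the features if the negative class is irreducible, and it can be read from an endpoint of the receiver operating characteristic (ROC) curve between the samples \citep{blanchard,scott}. Reducing the problem to the distribution of a classifier score is standard in that setting \citep{jain}. \citet{li} recently proved identifiability for block additive log density ratios with unknown blocks, also under the CD assumption. Methods that allow selection bias take $\pi$ as known \citep{kato}, or restrict how selection depends on specified features \citep{bekker,liu}.

Three other lines of work are close to ours. Latent distributions are generally not identifiable through an unrestricted nonlinear map \citep{hyvarinen}, and \citet{kivva} identify a finite latent Gaussian mixture by requiring the map to be piecewise affine. \citet{aragam} study mixtures of two Gaussian convolutions whose mixing measures lie in disjoint intervals. Our separation condition is of their type, but they observe the variable that has this structure, and we do not. Finally, there is a classical literature on recovering the finitely many parameters of a normal vector from the law of its minimum \citep{basu,mukherjea}. The challenge here is to recover an unknown \emph{bivariate distribution} from a \emph{univariate} one.

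\subsection{Our Contributions and Overview}

We model the two log density ratios as a bounded vector plus an independent Gaussian vector whose variance is smaller for the positive class. Our results in this model are the following.
\begin{itemize}
\item The Gaussian covariance is identifiable. Under a separation condition, so is the law of the bounded vector, and hence $\pi$ (Theorem~\ref{thm:id}). No genericity assumption and no regularity of $T$ are needed.
\item The separation threshold cannot be increased, and boundedness cannot be replaced by sub-Gaussian tails (Theorem~\ref{thm:sharp}).
\item A minimum distance estimator built on any consistent probabilistic classifier is consistent on compact parameter sets, even if the model holds only in the limit (Theorem~\ref{thm:cons}). It has the root-$N$ rate in regular finite-dimensional submodels when the classifier has $L_2$ error $o_p(N^{-1/4})$ (Theorem~\ref{thm:normal}).
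\item Under separation and a nonsingular covariance, the Bayes error is identifiable but the Bayes classifier is not. We determine the minimax classifier (Theorem~\ref{thm:class}).
\end{itemize}

Section~\ref{sec:model} presents the model and its identifiability, Section~\ref{sec:est} defines the estimator, and Section~\ref{sec:theory} treats inference and classification. Section~\ref{sec:end} discusses limitations. Complete proofs are in the supplementary materials at the end of the paper.

\section{Model}\label{sec:model}

\subsection{The Law of the Density Ratio is the Key}

For $X\sim P_s$, define
\[
Z_1=\log\{\pi\Lambda_1(X)\},\quad Z_2=\log\{(1-\pi)\Lambda_2(X)\},\quad R=\frac{dP_t}{dP_s}(X)=e^{Z_1}+e^{Z_2}.
\]
The log odds of being positive in the target domain are $Z_1-Z_2$. The law of $Z=(Z_1,Z_2)$ answers the main population questions. The mixture proportion is $\pi=\E_s e^{Z_1}$, and the target Bayes error is $\E_s\min(e^{Z_1},e^{Z_2})$. The selection bias is $\Lambda_1=e^{Z_1}/\pi$, so the CD assumption holds exactly when $Z_1$ is constant.

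The data determine the law of $R$ under $P_s$. Knowing this law is equivalent to knowing the optimal ROC curve for telling the two samples apart.

\subsection{Identifiability Problem}\label{sec:problem}

With $T$ unrestricted, (\ref{eq:detm}) says nothing, since every decomposition satisfies it with $T=Z$. We therefore restrict the law of $Z$.

Under such a restriction, the law of $R$ is all that can be used in general. Indeed, suppose two laws for $Z$ give the same law for $R$, with $\E R=1$. Let $X=(R,\xi)$ under $P_s$, with $\xi$ independent of $R$ and uniform on $(0,1)$, and let $dP_t=R\,dP_s$. For either law, define $Z_1-Z_2$ to be its conditional $\xi$-quantile given $R$. This realizes both laws as decompositions of one pair $(P_s,P_t)$.

\subsection{Bounded-plus-Gaussian Tilting Model}

We consider the following conditions.
\begin{itemize}
\item[(C1)] Under $P_s$, the vector $Z$ is distributed as $U+G$. Here $U$ is bounded with law $\nu$, and $G\sim N(0,\Sigma)$ is independent of $U$. The matrix $\Sigma$ may be singular, and $\Sigma_{11}<\Sigma_{22}$.
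\item[(C2)] The variable $U_1-U_2$ takes values in an interval of length less than $v=\Var(G_1-G_2)$.
\end{itemize}
The matrix $\Sigma$, the law $\nu$, its bound, and the interval are all unknown. The inequality $\Sigma_{11}<\Sigma_{22}$ implies $v>0$. It resolves label switching by requiring the unlabeled positives to be closer to the source in the Gaussian part.

The representation in (C1) holds in (\ref{eq:detm}) whenever $T(X)$ is, under $P_s$, an arbitrary bounded signal plus independent Gaussian noise. The map $T$ can be any measurable function into a Euclidean space of unknown dimension.

To interpret (C2), let $I$ be the convex hull of the support of $U_1-U_2$. In each target class, the log odds follow a location mixture of normal laws with variance $v$. The two mixing measures lie in translates of $I$ that differ by $v$, and (C2) says that these translates are disjoint. The classes themselves may overlap heavily.

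\begin{theorem}[Identifiability]\label{thm:id}
Suppose that two decompositions satisfy (C1), with parameters $(\Sigma,\nu)$ and $(\Sigma',\nu')$, and give the same law for $R$.
\begin{itemize}
\item[(a)] Then $\Sigma=\Sigma'$.
\item[(b)] If both satisfy (C2), then also $\nu=\nu'$.
\end{itemize}
Hence, in the model (C1)--(C2), the pair $(P_s,P_t)$ determines $\pi$, the target Bayes error, the law of $\Lambda_1(X)$, and whether the CD assumption holds.
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix any covariance matrix $\Sigma$ with $\Sigma_{11}<\Sigma_{22}$.
\begin{itemize}
\item[(a)] For every $\epsilon>0$, some pair $(P_s,P_t)$ has two decompositions with different values of $\pi$, both satisfying (C1) with this $\Sigma$ and with $U_1-U_2$ in an interval of length $v+\epsilon$.
\item[(b)] If ``bounded'' is replaced by ``sub-Gaussian'' in (C1), then any two values $\pi,\pi'\in(0,1)$ arise from decompositions of a common pair $(P_s,P_t)$, even with $U_1-U_2$ constant.
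\end{itemize}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:id}(b) resembles a sampling theorem. Put $W=G_1-G_2$. Analytic continuation of a tail density, combined with the integer moments of $R$, shows that the law of $R$ determines the joint law of $R$ and $W$ modulo $v$. Negative moments then reveal weighted versions of $\nu$, folded with period $v$ in the direction of the log odds. Condition (C2) prevents the folded copies from overlapping. The moment step uses the periodic perturbation behind the moment indeterminacy of the lognormal law \citep{stieltjes,heyde}, here as a tool for proving uniqueness.
\end{remark}

\begin{remark}\label{rem:clt}
The Gaussian part can arise without any Gaussian feature. Let $X$ be an unknown invertible measurable function of $(V_0,V_1,\dots,V_k)$, where the $V_j$ are independent under each of $P_s$, $P_1$, and $P_2$. Then $Z$ is a constant plus $\sum_j\ell_j(V_j)$, where $\ell_j$ is the pair of log density ratios of $V_j$. Keep $\pi$ and the strong feature $V_0$ fixed, with $\ell_0$ bounded. Let the others be numerous and weak, so that $\max_{j\ge1}\|\ell_j\|_\infty\to0$ and $\sum_{j\geq1}\Var_s\{\ell_j(V_j)\}\to\Sigma$. By the Lindeberg theorem, as in the theory of asymptotically normal experiments \citep{lecam}, their sum tends to a normal vector with covariance $\Sigma$ and mean $-(\Sigma_{11},\Sigma_{22})/2$. Thus $Z$ converges in law to a vector $U+G$ with $\E R=1$.
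\end{remark}

\section{Parameter Estimation}\label{sec:est}

\subsection{Estimating the Risk Curve}

We split the data. The first part is used to train any probabilistic classifier of target against source, giving an estimate $\wh\eta(x)\in[0,1]$ of $\eta=R/(1+R)$. The second part has source observations $x_1,\dots,x_n$ and target observations $x_{n+1},\dots,x_N$, where $N=n+m$ and $m/N\to c\in(0,1)$. Write
\[
\epsilon_N=\int(\wh\eta-\eta)^2\,d(P_s+P_t).
\]
For $\lambda\in[1/4,3/4]$, let $h_\lambda(e)=\lambda e/\{\lambda e+(1-\lambda)(1-e)\}$, and compute the weighted Brier score
\[
\wh M(\lambda)=\frac{1-\lambda}{n}\sum_{i\le n}h_\lambda\{\wh\eta(x_i)\}^2+\frac{\lambda}{m}\sum_{i>n}\big[1-h_\lambda\{\wh\eta(x_i)\}\big]^2 .
\]
This is a variational divergence estimator in the sense of \citet{nguyen}. Its population version is minimized at $\eta$, with value
\[
M(\lambda)=\E_s\frac{\lambda(1-\lambda)R}{\lambda R+1-\lambda}.
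\]
Errors in $\wh\eta$ therefore cause only a second-order bias.

\subsection{Minimum Distance Estimator}

For $\theta=(\Sigma,\nu)$, let $M_\theta$ be the curve $M$ computed from $Z=U+G$. For a constant $K$, let $\Theta_K$ consist of all $\theta$ such that $\E R=1$, $\operatorname{tr}\Sigma\le K$, $\Sigma_{22}-\Sigma_{11}\ge1/K$, $|U|\le K$, and $U_1-U_2$ has range at most $v-1/K$. Every parameter satisfying (C1)--(C2) lies in some $\Theta_K$. With $\|\cdot\|$ the norm of $L_2[1/4,3/4]$, define
\begin{equation}\label{eq:est}
\wh\theta=(\wh\Sigma,\wh\nu)\in\operatorname*{arg\,min}_{\theta\in\Theta_K}\|\wh M-M_\theta\|,\qquad
\wh\pi=e^{\wh\Sigma_{11}/2}\int e^{u_1}\,d\wh\nu(u).
\end{equation}
The feature map is never estimated.

\section{Theoretical Results}\label{sec:theory}

\subsection{Statistical Inference}

In the first result, the distributions may change with $N$, as in Remark~\ref{rem:clt}.

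\begin{theorem}\label{thm:cons}
Suppose that the law of $Z$ under $P_s$ converges weakly to the law of $U+G$ with parameter $(\Sigma^o,\nu^o)\in\Theta_K$, and that $\epsilon_N\to0$ in probability. Then, in probability, $\wh\Sigma\to\Sigma^o$, $\wh\nu\to\nu^o$ weakly, and $\wh\pi-\pi\to0$.
\end{theorem}

For fixed distributions on a Euclidean space, nearest neighbor rules give $\epsilon_N\to0$ as the training samples grow, with no further assumptions \citep{stone}.

Next, fix the distributions and consider a submodel given by a continuous injection $\vartheta\mapsto(\Sigma_\vartheta,\nu_\vartheta)\in\Theta_K$ on a compact Euclidean set, with the true value $\vartheta^o$ in its interior. We call the submodel \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] For $\vartheta$ near $\vartheta^o$, the measures $\nu_\vartheta$ are supported in one compact set on which $u_1-u_2$ has range less than the true $v$.
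\item[(R2)] At $\vartheta^o$, the matrix $\Sigma_\vartheta$ is differentiable, and $\nu_\vartheta$ is differentiable in the dual norm of $C^q_b(\R^2)$ for some $q$.
\item[(R3)] In every nonzero direction at $\vartheta^o$, the derivative of $\E_\vartheta g(Z)$ is nonzero for some $g\in C_c^\infty(\R^2)$.
\end{itemize}
Condition (R3) only asks for first-order identifiability if the hidden vector $Z$ were observed. The next theorem shows that the same then holds for the observable curve. Let $J(\lambda)$ be the gradient of $M_\vartheta(\lambda)$ at $\vartheta^o$, and let $\Omega=\int JJ\trans d\lambda$.

\begin{theorem}\label{thm:normal}
In a regular submodel, $\Omega$ is nonsingular. Let $\wh\vartheta$ minimize the criterion in (\ref{eq:est}) over the submodel. If $\epsilon_N=o_p(1)$, then $\wh\vartheta-\vartheta^o=O_p(N^{-1/2}+\epsilon_N)$. If $\epsilon_N=o_p(N^{-1/2})$, then
\[
\sqrt N(\wh\vartheta-\vartheta^o)\xrightarrow{d}N\left(0,\ \frac{\Var_s\psi_s}{1-c}+\frac{\Var_t\psi_t}{c}\right),
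\]
where $\psi_s=\Omega^{-1}\int J(\lambda)(1-\lambda)h_\lambda(\eta)^2d\lambda$ and $\psi_t=\Omega^{-1}\int J(\lambda)\lambda\{1-h_\lambda(\eta)\}^2d\lambda$.
\end{theorem}

The delta method gives the corresponding limit for $\wh\pi$.

\subsection{Approximation of the Minimax Classifier}

Let $\mu=e^{Z_1}/R$ be the target posterior probability of the positive class, and let $\bar\mu_\theta(r)=\E_\theta(\mu\mid R=r)$. Define
\[
\bar{\mathcal C}(x)=\mathbf 1\big[\bar\mu_\theta\{R(x)\}>1/2\big],\qquad \bar\rho=\E_t\min\{\bar\mu_\theta(R),1-\bar\mu_\theta(R)\}.
\]
By Theorem~\ref{thm:id}, both are identifiable in the model (C1)--(C2).

\begin{theorem}\label{thm:class}
Let a fixed pair $(P_s,P_t)$ have a decomposition satisfying (C1)--(C2) with $\Sigma$ nonsingular, and let $\mathcal D$ be the set of all its decompositions satisfying (C1)--(C2).
\begin{itemize}
\item[(a)] The classifier $\bar{\mathcal C}$ has target error $\bar\rho$ under every member of $\mathcal D$. Every classifier has error at least $\bar\rho$ under some member of $\mathcal D$, and $\bar\rho$ exceeds the Bayes error.
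\item[(b)] Under the assumptions of Theorem~\ref{thm:cons}, with $\wh R=\wh\eta/(1-\wh\eta)$, we have $\int|\bar\mu_{\wh\theta}(\wh R)-\bar\mu_\theta(R)|\,dP_t\to0$ in probability. Here $\bar\mu_{\wh\theta}$ is set to $1/2$ wherever it is undefined.
\end{itemize}
\end{theorem}

\section{Concluding Remarks}\label{sec:end}

The DETM takes the feature map as known and leaves its distribution free. We have left the map free and allowed its distribution to range over an infinite-dimensional class. Neither model contains the other.

The results have limitations. Identification uses the Gaussian component through analytic continuation, so the caution of \citet{hastie} about model-based prevalence estimates still applies. Theorem~\ref{thm:cons} gives stability under small departures from the model, but we prove no rate over the whole of $\Theta_K$, and we have not studied finite-sample performance. We also leave open the case where the range in (C2) equals $v$, and the case of more than two target classes.

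\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Reduction and Tail Densities}\label{s:tails}

Put $W=G_1-G_2$ and $\gamma=(\Sigma_{22}-\Sigma_{12})/v$. Since $v=2(\Sigma_{22}-\Sigma_{12})-(\Sigma_{22}-\Sigma_{11})$, we have $\gamma>1/2$. The variable $G_0=G_2+\gamma W$ is independent of $W$. Let $d\ge0$ be its variance, so that $(d,\gamma,v)$ determines $\Sigma$. Write $\varphi$ for the $N(0,v)$ density, extended to an entire function.

For $u\in\R^2$, we always write $b=u_1-u_2$ and $a=u_2+\gamma b$. With $H(y)=\log(1+e^y)-\gamma y$, define
\begin{equation}\label{eq:S}
S_u=a+H(b+W)=u_2-\gamma W+\log(1+e^{b+W}).
\end{equation}
Then $\log R$ is distributed as $G_0+S$, where $S=S_U$ is independent of $G_0$.

Call a function $E$ \emph{tame} if it is holomorphic and satisfies $|E(z)|\le Ce^{C|z|}$ on some half-plane $\operatorname{Re}z\ge x_0$.

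\begin{lemma}\label{lem:tame}
Let $c_1<\dots<c_k$ be real and let $E_1,\dots,E_k$ be tame. If $\sum_jE_j(x)e^{-c_jx^2}=0$ for all large real $x$, then every $E_j$ vanishes identically.
\end{lemma}

\begin{proof}
By induction it suffices to treat $E_1$, which is $O(e^{-\epsilon x^2})$ on the real axis for some $\epsilon>0$. Translate so that $x_0=0$, and put $g(\zeta)=E_1(\zeta^{2/3})\exp(-\zeta^{5/6})$. This function is bounded on $\operatorname{Re}\zeta\geq0$ and decays faster than every exponential on the positive axis. For $t>0$, the Phragm\'en--Lindel\"of principle in each quadrant shows that $g(\zeta)e^{t\zeta}$ is bounded on the half-plane. It is therefore bounded by its supremum on the imaginary axis, which does not depend on $t$. Letting $t\to\infty$ gives $g=0$.
\end{proof}

The function $H$ is strictly convex, with limiting slopes $\kappa_1=-\gamma$ at $-\infty$ and $\kappa_2=1-\gamma$ at $+\infty$. Note that $|\kappa_2|<|\kappa_1|$. The branch of $H^{-1}$ near $y=-\infty$ and, when $\gamma\ne1$, the branch near $y=+\infty$ are
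\[
y_1(z)=z/\kappa_1+\rho_1(e^{z/\kappa_1}),\qquad y_2(z)=z/\kappa_2+\rho_2(e^{-z/\kappa_2}).
\]
Here $\rho_1(\zeta)$ and $\rho_2(\zeta)$ are holomorphic near $0$ and vanish at $0$. They come from the implicit function theorem applied to $\kappa_1\rho+\log(1+\zeta e^{\rho})=0$ and $\kappa_2\rho+\log(1+\zeta e^{-\rho})=0$, respectively. Thus $y_1$ is holomorphic on a right half-plane, while $y_2$ is holomorphic on a right half-plane if $\gamma<1$ and on a left half-plane if $\gamma>1$. After shrinking the half-planes, $y_j(z)-z/\kappa_j$ and each of its derivatives are bounded, and
\begin{equation}\label{eq:period}
y_j(z-2\pi il\kappa_j)=y_j(z)-2\pi il,\qquad l\in\Z .
\end{equation}
In Sections~\ref{s:tails}--\ref{s:null}, the symbol $\pi$ denotes the usual constant.

For a compactly supported Schwartz distribution $\sigma$ on $\R^2$, acting in the variable $u$, define
\[
F_j^\sigma(z)=\operatorname{sgn}(\kappa_j)\,\big\langle\sigma,\ \varphi\{y_j(z-a)-b\}\,y_j'(z-a)\big\rangle .
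\]
For $u$ in a compact set, $y_j(z-a)-b-z/\kappa_j$ and its derivatives in $u$ are bounded on a half-plane. Expanding the square in $\varphi$ gives
\begin{equation}\label{eq:tail}
F_j^\sigma(z)=E_j^\sigma(z)\exp\{-z^2/(2\kappa_j^2v)\},
\end{equation}
where $E_j^\sigma$ is tame (as a function of $-z$ when $j=2$ and $\gamma>1$). For the probability measure $\nu$, we also have $E_j^\nu(x)\ge e^{-C|x|}$ far out on the real axis. By a change of variables, the density $f$ of $S$ has the following tails.
\begin{center}
\begin{tabular}{c|ccc}
 & $\gamma<1$ & $\gamma=1$ & $\gamma>1$\\ \hline
$x$ large & $F_1^\nu+F_2^\nu$ & $F_1^\nu$ & $F_1^\nu$\\
$-x$ large & $0$ & $0$ & $F_2^\nu$
\end{tabular}
\end{center}

\subsection{Proof of Theorem~\ref{thm:id}(a)}

We first show that the law of $S$ has no nondegenerate Gaussian convolution factor. This is clear for $\gamma\le1$, because $S$ is then bounded below.

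Let $\gamma>1$ and suppose there is such a factor, with variance $s>0$. Then $f$ extends to an entire function with $|f(x+iy)|\le Ce^{y^2/(2s)}$. Hence $E(z)=f(z)\exp\{z^2/(2\gamma^2v)\}$ is entire, is not identically zero, and satisfies $|E(z)|\le Ce^{C|z|^2}$. For any such function, the indicator
\[
h(\alpha)=\limsup_{t\to\infty}t^{-2}\log|E(te^{i\alpha})|
\]
is finite and continuous, and it satisfies $h(\alpha)+h(\alpha+\pi/2)\ge0$ \citep[Lecture 8]{levin}. By the identity theorem, $E$ equals the tame function $E_1^\nu$ on a right half-plane. So $h\le0$ on $(-\pi/2,\pi/2)$, and $h(\pi/2)\le0$ by continuity. The left tail gives
\[
h(\pi)\le\frac1{2\gamma^2v}-\frac1{2(\gamma-1)^2v}<0 .
\]
Thus $h(\pi/2)+h(\pi)<0$, a contradiction.

Now suppose that $G_0+S$ and $G_0'+S'$ have the same law. If $d>d'$, dividing the characteristic functions by that of $G_0'$ shows that $S'$ has a Gaussian factor of variance $d-d'$. This is impossible, and by symmetry $d=d'$. Consequently $S$ and $S'$ have the same density.

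By Lemma~\ref{lem:tame}, in each tail the same exponents $\kappa_j^2v$ must occur for both parameters. The table then shows that $\gamma^2v$, $(1-\gamma)^2v$, and the sign of $1-\gamma$ agree. Hence $\gamma\sqrt v$ and $(1-\gamma)\sqrt v$ agree, and so does their sum $\sqrt v$. Therefore $(d,\gamma,v)=(d',\gamma',v')$. \qed

\subsection{Proof of Theorem~\ref{thm:id}(b)}\label{s:null}

Fix $\gamma>1/2$ and $v>0$. Let $\mathcal F$ be the space of smooth functions on $\R$ whose derivatives of each order $k\geq 0$ grow at most exponentially. For a compactly supported distribution $\sigma$ on $\R^2$, put
\[
L_l(F)=\big\langle\sigma,\ \E\{e^{2\pi ilW/v}F(S_u)\}\big\rangle,\qquad l\in\Z,\quad F\in\mathcal F .
\]
Call $\sigma$ \emph{null} if $L_0$ vanishes on $C_c^\infty(\R)$. Differences of measures would suffice here, but Theorem~\ref{thm:normal} needs general distributions.

\begin{lemma}\label{lem:twist}
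If $\sigma$ is null, then $L_l(F)=0$ for all $l\in\Z$ and all $F\in\mathcal F$.
\end{lemma}

\begin{proof}
Let $q$ be the order of $\sigma$, and let $\mathcal K$ be a compact neighborhood of its support. All derivatives of $H$ of positive order are bounded, so
\begin{equation}\label{eq:cont}
|L_l(F)|\le C\sum_{k=0}^q\sup_{u\in\mathcal K}\E|F^{(k)}(S_u)| .
\end{equation}
Since $|S_u|\le C(1+|W|)$ on $\mathcal K$, the value $L_l(F)$ is the limit of the values at smooth truncations of $F$. In particular, $L_0$ vanishes on $\mathcal F$.

\emph{Step 1: $L_l$ vanishes far to the right.} Let $F\in C_c^\infty(x_0,\infty)$, with $x_0$ large. We change variables from $W$ to $x=S_u$ on each branch, and use (\ref{eq:period}) together with the identity
\[
e^{2\pi ilw/v}\varphi(w)=e^{-2\pi^2l^2/v}\varphi(w-2\pi il).
\]
This gives
\begin{equation}\label{eq:shift}
L_l(F)=e^{-2\pi^2l^2/v}\int F(x)\sum_jF_j^\sigma(x-2\pi il\kappa_j)\,dx,
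\end{equation}
where the sum is over $j=1,2$ if $\gamma<1$, and over $j=1$ otherwise. Taking $l=0$ shows that $\sum_jF_j^\sigma(x)=0$ for $x>x_0$. By (\ref{eq:tail}) and Lemma~\ref{lem:tame}, each of these $F_j^\sigma$ vanishes on its whole half-plane. So (\ref{eq:shift}) is zero for every $l$. By truncation, $L_l$ vanishes on every $F\in\mathcal F$ supported in $(x_0,\infty)$.

\emph{Step 2: $L_l$ has zero moments.} For an integer $k\ge0$, (\ref{eq:S}) gives
\[
e^{kS_u}=\sum_{j=0}^k\binom kj e^{ku_2+jb}e^{(j-k\gamma)W}.
\]
Moreover,
\[
\E\{e^{2\pi ilW/v}e^{(j-k\gamma)W}\}=e^{-2\pi^2l^2/v}\,e^{2\pi il(j-k\gamma)}\,\E e^{(j-k\gamma)W}.
\]
The factor $e^{2\pi il(j-k\gamma)}$ does not depend on the integer $j$. Hence $L_l(e^{kx})$ is a multiple of $L_0(e^{kx})$, which is zero.

\emph{Step 3: polynomial approximation.} Let $\chi$ be smooth, equal to $1$ on $(-\infty,x_0+1]$ and to $0$ on $[x_0+2,\infty)$. Steps 1 and 2 give $L_l\{\chi(x)Q(e^x)\}=0$ for every polynomial $Q$. If $F\in C_c^\infty(\R)$, then $t\mapsto F(\log t)$ extends smoothly to $[0,e^{x_0+2}]$, where it is a $C^q$ limit of polynomials $Q_k$. Then $\chi(x)Q_k(e^x)\to\chi(x)F(x)$ uniformly on $\R$, together with $q$ derivatives. By (\ref{eq:cont}) and Step 1, $L_l(F)=L_l(\chi F)=0$. Truncation extends this to $\mathcal F$.
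\end{proof}

For each integer $r\ge1$, let $D_r=(\partial-1)(\partial-2)\cdots(\partial-r+1)$, with $D_1$ the identity. Define compactly supported distributions in the variable $b$ by
\[
\langle\tau_r^\sigma,g\rangle=\langle\sigma,e^{-ru_2}g(u_1-u_2)\rangle,\qquad
\omega_r^\sigma=e^{-(b+r\gamma v)^2/(2v)}\,D_r\tau_r^\sigma .
\]

\begin{lemma}\label{lem:fold}
If $\sigma$ is null, then for every $r\ge1$,
\begin{equation}\label{eq:fold}
\sum_{k\in\Z}(-1)^k\,\omega_r^\sigma(\cdot-kv)=0 .
\end{equation}
If, in addition, $u_1-u_2$ has range less than $v$ on the support of $\sigma$, then $\sigma=0$.
\end{lemma}

\begin{proof}
By (\ref{eq:S}), $e^{-rS_u}=e^{-ru_2}e^{r\gamma W}(1+e^{b+W})^{-r}$. Also, $\varphi(w)e^{r\gamma w+2\pi ilw/v}$ is a nonzero constant times $\varphi(w-r\gamma v-2\pi il)$. Substituting $y=b+w$, the equation $L_l(e^{-rx})=0$ from Lemma~\ref{lem:twist} becomes
\[
\int_\R\frac{g(y-2\pi il)}{(1+e^y)^r}\,dy=0,\qquad\text{where } g(y)=(\tau_r^\sigma*\varphi)(y-r\gamma v).
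\]
The function $g$ is entire and has Gaussian decay on horizontal strips. Thus $g(y)(1+e^y)^{-r}$ integrates to zero along every line $\operatorname{Im}y\in2\pi\Z$. Between two adjacent lines, its only possible pole is a point $\zeta_l=(2l+1)\pi i$, so its residue there is zero. With $t=e^y$, this residue equals
\[
\frac1{(r-1)!}\,\frac{d^{r-1}}{dt^{r-1}}\,\frac{g(\log t)}{t}\bigg|_{t=-1}=\frac{(-1)^r}{(r-1)!}\,(D_rg)(\zeta_l),
\]
for the branch with $\log(-1)=\zeta_l$. Since $D_r$ commutes with convolution, $\langle D_r\tau_r^\sigma,\varphi(\zeta_l-r\gamma v-b)\rangle=0$. Expanding the square gives
\[
\langle\omega_r^\sigma,e^{(2l+1)\pi ib/v}\rangle=0,\qquad l\in\Z .
\]
The left side of (\ref{eq:fold}) is a $2v$-periodic distribution that changes sign under translation by $v$. Its even Fourier coefficients vanish for that reason, and its odd ones vanish by the last display. This proves (\ref{eq:fold}).

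Under the range condition, the terms of (\ref{eq:fold}) have disjoint supports, so $D_r\tau_r^\sigma=0$. Since $\tau_r^\sigma$ has compact support, taking Fourier transforms gives $\tau_r^\sigma=0$. As this holds for all $r\ge1$, $\sigma$ annihilates $e^{-u_2}Q(e^{-u_2},b)$ for every polynomial $Q$. These functions approximate any smooth function in $C^q$ on compact sets, so $\sigma=0$.
\end{proof}

We now prove part (b). The proof of part (a) shows that $S$ and $S'$ have the same law, so $\nu-\nu'$ is null. Let $I$ and $I'$ be the convex hulls of the supports of $b$ under $\nu$ and $\nu'$. Each has length less than $v$, but we do not yet know their relative position. By Lemma~\ref{lem:fold},
\begin{equation}\label{eq:two}
\sum_k(-1)^k\omega_r^\nu(\cdot-kv)=\sum_k(-1)^k\omega_r^{\nu'}(\cdot-kv).
\end{equation}

Take $r=1$. Both $\omega_1^\nu$ and $\omega_1^{\nu'}$ are positive measures, whose supports have convex hulls $I$ and $I'$. Restricted to $I'$, the right side of (\ref{eq:two}) is $\omega_1^{\nu'}\geq0$. The terms on the left have disjoint supports, so those with odd $k$ give no mass to $I'$. The intervals $I+kv$ with even $k$ are separated by gaps longer than $v$, so at most one of them meets $I'$. Hence $I'\subset I+kv$ for one even $k$.

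Now take $r=2$ and restrict (\ref{eq:two}) to an open interval of length less than $v$ that contains $I+kv$. This gives $\omega_2^{\nu'}=\omega_2^\nu(\cdot-kv)$, that is,
\[
D_2\tau_2^{\nu'}=Ce^{kb}\,(D_2\tau_2^\nu)(\cdot-kv)\quad\text{for some }C>0 .
\]
Apply both sides to $e^{-b}$, using $\langle D_2\tau,e^{tb}\rangle=-(t+1)\langle\tau,e^{tb}\rangle$. We obtain $k\langle\tau_2^\nu,e^{(k-1)b}\rangle=0$. Since $\tau_2^\nu$ is a nonzero positive measure, $k=0$. Thus $I'\subset I$, and the last part of Lemma~\ref{lem:fold} gives $\nu=\nu'$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

By Section~\ref{sec:problem}, it suffices to construct two laws for $Z$ that give the same law for $R$, with $\E R=1$.

(a) Let $\chi\geq0$ be a nonzero smooth function supported in a small disc around the origin. With $e_1,e_2$ the coordinate vectors, put
\[
\chi_k(u)=e^{u_k-\Sigma_{kk}/2}\chi(u-\Sigma e_k),\qquad \sigma=\partial_1\chi_2-\partial_2\chi_1 .
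\]
Let $g$ be smooth, with $g$ and its gradient of at most exponential growth. Exponential tilting of $G$ gives
\[
\int\chi_k(u)\E g(u+G)\,du=\int\chi(u)\E\{e^{u_k+G_k}g(u+G)\}\,du .
\]
Integrating by parts, we find
\[
\int\sigma(u)\E g(u+G)\,du=\int\chi(u)\,\E\big\{(e^{z_1}\partial_2g-e^{z_2}\partial_1g)\big|_{z=u+G}\big\}\,du .
\]
The right side is zero whenever $g$ is a function of $e^{z_1}+e^{z_2}$, including $g=1$. It is strictly negative for $g=e^{z_1}$.

The function $\sigma$ is supported in two small discs centered at $\Sigma e_1$ and $\Sigma e_2$, and the values of $u_1-u_2$ at these centers differ by $v$. Let $\nu$ be uniform on the union of the discs, and let $\nu'=\nu+t\sigma$ for a small $t>0$. These are probability measures that give the same law for $R$ and different values of $\E e^{Z_1}$. For small enough discs, the range of $u_1-u_2$ is at most $v+\epsilon$. Translating both measures by the same multiple of $(1,1)$ makes $\E R=1$.

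(b) Take independent normal vectors $Z$ and $Z'$ with covariance $\Sigma$, whose means are chosen so that $(\E e^{Z_1},\E e^{Z_2})=(\pi,1-\pi)$ and $(\E e^{Z_1'},\E e^{Z_2'})=(\pi',1-\pi')$. Let $R$ and $R'$ be the associated ratios. The vectors $Z+(\log R')(1,1)$ and $Z'+(\log R)(1,1)$ both have ratio $RR'$, and their mixture proportions are $\pi$ and $\pi'$. The variables $\log R$ and $\log R'$ are sub-Gaussian, being Lipschitz functions of normal vectors. \qed

\subsection{Proofs of Theorems~\ref{thm:cons} and \ref{thm:normal}}

Given the training data, completing the square shows that the mean of $\wh M(\lambda)$ is
\[
M(\lambda)+\int\{h_\lambda(\wh\eta)-h_\lambda(\eta)\}^2\,d\{(1-\lambda)P_s+\lambda P_t\}.
\]
Each $h_\lambda$ is $3$-Lipschitz, and the summands of $\wh M$ are bounded. Hence
\begin{equation}\label{eq:rate}
\|\wh M-M\|\le9\epsilon_N+O_p(N^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
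With the weak topology for $\nu$, the set $\Theta_K$ is compact, and $\theta\mapsto M_\theta$ is continuous. The curve $M_\theta$ gives the Stieltjes transform $\E(R+s)^{-1}$ for $s\in[1/3,3]$, and hence the law of $R$. By Theorem~\ref{thm:id}, the map $\theta\mapsto M_\theta$ is injective, so its inverse is continuous.

Weak convergence of $Z$ gives $\|M-M_{\theta^o}\|\to0$. By (\ref{eq:rate}), $\|M_{\wh\theta}-M_{\theta^o}\|\le2\|\wh M-M_{\theta^o}\|\to0$ in probability. Thus $\wh\theta\to\theta^o$ and $\wh\pi\to\pi^o=\E_{\theta^o}e^{Z_1}$. Finally, Fatou's lemma gives $\liminf\pi\ge\pi^o$ and $\liminf(1-\pi)\ge1-\pi^o$ for the true proportions, so $\pi\to\pi^o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Fix a nonzero direction at $\vartheta^o$, and denote derivatives in that direction by dots. Let $g$ be smooth and bounded, with bounded derivatives of all orders. By (R2) and Gaussian interpolation, the derivative of $\E_\vartheta g(Z)$ is
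\begin{equation}\label{eq:tangent}
\langle\sigma,\E g(u+G)\rangle,\qquad\text{where }\sigma=\dot\nu+\frac12\sum_{j,k}\dot\Sigma_{jk}\,\partial_j\partial_k\nu .
\end{equation}
The expansion is uniform over bounded sets of such functions. Let $\ell$ be the logistic distribution function. Then $M_\vartheta(\lambda)=(1-\lambda)\E_\vartheta\ell(\log R-x)$ with $x=\log\{(1-\lambda)/\lambda\}$. In particular, $M_\vartheta$ is differentiable at $\vartheta^o$, uniformly in $\lambda$.

Suppose that $\dot M=0$. The function $x\mapsto\langle\sigma,\E\ell(G_0+S_u-x)\rangle$ is real analytic and vanishes on an interval, so it vanishes everywhere. Differentiating and taking Fourier transforms gives
\[
L_0(e^{i\xi x})\,e^{-d\xi^2/2}\int e^{i\xi x}\ell'(x)\,dx=0,\qquad\xi\in\R .
\]
The logistic characteristic function has no real zeros, so Fourier inversion shows that $\sigma$ is null. By (R1) and Lemma~\ref{lem:fold}, $\sigma=0$. In view of (\ref{eq:tangent}), this contradicts (R3). Hence $\Omega$ is nonsingular.

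The rest is the usual minimum distance argument \citep{millar}. Consistency follows as before. Differentiability and the bound $\|M_{\wh\vartheta}-M\|\le2\|\wh M-M\|$ give $\wh\vartheta-\vartheta^o=O_p(\|\wh M-M\|)$, and (\ref{eq:rate}) gives the stated rate. Comparing the squared criterion with its quadratic approximation then yields
\[
\wh\vartheta-\vartheta^o=\Omega^{-1}\int J(\lambda)\{\wh M(\lambda)-M(\lambda)\}\,d\lambda+o_p(\|\wh M-M\|).
\]
Replacing $\wh\eta$ by $\eta$ in $\wh M$ changes its conditional mean by $O(\epsilon_N)$. It changes the centered part by a term with conditional mean square $O(\epsilon_N/N)$. If $\epsilon_N=o_p(N^{-1/2})$, then $\wh\vartheta-\vartheta^o$ is therefore the sum of the centered source average of $\psi_s$ and the centered target average of $\psi_t$, up to $o_p(N^{-1/2})$. The central limit theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

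(a) By Theorem~\ref{thm:id}, all members of $\mathcal D$ have the same $\theta$. Conditional laws given $R$ are the same under $P_s$ and $P_t$, because $dP_t=R\,dP_s$. Hence $\bar{\mathcal C}$ has error $\bar\rho$ under every member.

Fix one member and put $D=Z_1-Z_2$. Since $\Sigma$ is nonsingular, $(R,D)$ has a positive continuous density on $(0,\infty)\times\R$. Let $F(\cdot\mid R)$ be the conditional distribution function of $D$. Then $\xi=F(D\mid R)$ is uniform and independent of $R$. For $t\in[0,1)$, let
\[
D_t=F^{-1}\{(\xi+t)\bmod1\mid R\}.
\]
This is a function of $X$, and $(R,D_t)$ has the same law as $(R,D)$. The posterior $\mu_t=\ell(D_t)$ therefore defines a member of $\mathcal D$. Moreover, $\int_0^1\mu_t\,dt=\bar\mu_\theta(R)$ almost surely. The error of any classifier $\mathcal C$, averaged over these members, is thus
\[
\int\big[\mathcal C\{1-\bar\mu_\theta(R)\}+(1-\mathcal C)\bar\mu_\theta(R)\big]\,R\,dP_s\ \ge\ \bar\rho .
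\]
So its error is at least $\bar\rho$ under one of them. Given $R$, the variable $D$ takes both signs with positive probability. Hence $\E\{\min(\mu,1-\mu)\mid R\}<\min\{\bar\mu_\theta(R),1-\bar\mu_\theta(R)\}$, and $\bar\rho$ exceeds the Bayes error.

(b) Near a parameter with nonsingular $\Sigma$, the density of $(R,D)$ is jointly continuous in $\theta\in\Theta_K$ and its arguments. It has a Gaussian bound in $D$, locally uniformly in $(\theta,R)$. By dominated convergence, $(\theta,r)\mapsto\bar\mu_\theta(r)$ is continuous there. We have $\wh\theta\to\theta$ in probability by Theorem~\ref{thm:cons}. We also have $\wh R(X)\to R(X)$ in probability for an independent $X\sim P_t$, because $\epsilon_N\to0$. The claim follows from bounded convergence. \qed

\end{document}
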